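# Estimating the Error Probability of a Linear Code over a Low-Noise BSC Is Lattice-Hard, Even Given a Near-Exact Weight Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poltyrev-type bounds turn the weight spectrum of a binary linear code into an estimate of its maximum-likelihood error probability in polynomial time. We show that no polynomial-time method is accurate for all codes, unless the shortest-vector length of every lattice can be efficiently approximated within a nearly linear factor. Under this assumption, on any fixed binary symmetric channel (BSC) with sufficiently small positive crossover probability, one cannot tell whether the block error probability is near zero or near one. This holds even given a parity-check matrix and the spectrum to square-root accuracy. The result extends to every binary memoryless symmetric channel on which enough of the raw errors occur at highly reliable outputs. Examples include low-noise hybrid BSC-BEC channels with few erasures, and Gaussian channels at high SNR with a fixed log-likelihood-ratio quantizer.

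## I. Introduction

The maximum-likelihood (ML) error probability of a long code can rarely be computed exactly. The usual substitutes descend from Gallager's first bounding technique [1] and require only the weight spectrum. Poltyrev's bound [2] is among the sharpest. Philosof, Doubchak, Berman and Erez [3] carried it over to binary memoryless symmetric (BMS) channels with finitely many outputs, motivated by the coarsely quantized reads of flash memories. Their bound takes polynomial time, and they also trade some of its tightness for speed.

This raises the question of how tight a polynomial-time evaluation can be, if it may inspect the code as well as its spectrum. The classical hardness results for decoding [5], minimum distance [6] and weight enumerators [7] do not answer it. They concern worst-case words or quantities that typical noise need not detect. In particular, they coexist with an efficient simulation of every linear code on the binary erasure channel (BEC).

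The closest work is in cryptography. Goldreich and Goldwasser [8] and Chung, Dadush, Liu and Peikert [9] relate lattice problems to the decoding error of lattices. Estimating the entropy of cubic polynomial maps is hard under standard assumptions [10]. For binary linear maps, related results use noise that vanishes with the length, together with assumptions about codes [11], [12].

Here the channel is fixed, and hardness comes from worst-case lattices. For a low-noise BSC, and for the wider class defined by (4) below, we reduce the approximate shortest vector problem to distinguishing reliable codes from unreliable ones. Separately, we show that on every BMS channel of capacity strictly between 0 and 1, supplying the spectrum to square-root accuracy does not make this task tractable if it was not so already.

The proof has three parts. Sparse errors rarely collide, so binary parity checks can reveal sums of integers while hiding the summands. A recursion makes this arithmetic reliable at a fixed noise level. Finally, two small codes with equal spectra let us store any parity-check matrix in a code whose spectrum does not depend on that matrix.

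Several tools are borrowed. Hiding summands by mixing them follows [13] and the additive encodings of [14], [15]. The recursion follows the concatenation method of fault-tolerant computation [16]. Gaining precision by repeated doubling is the idea behind phase estimation [17].

### A. Notation and Preliminaries

A BMS channel $W$ is equivalent to one with output $Y=(\Pi,X\oplus Z)$. Here $(\Pi,Z)$ is independent of the input $X$, $0\le\Pi\le1/2$, and $P(Z=1\mid\Pi)=\Pi$. The *raw error probability* is $E\Pi$.

For a linear code $\mathcal C=\ker\mathbf H$ and a uniform codeword $X$, let $P_e(\mathcal C)$ be the ML block error probability. Let $\mathsf h(\mathcal C)=H(X\mid Y)$ be the equivocation in bits, and $S_w$ the number of codewords of weight $w$.

By symmetry, every coset of a linear code has the same error probability and equivocation as the code. If $b$ is a linear functional and $\mathcal C_0=\mathcal C\cap\ker b$, then
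$$\mathsf h(\mathcal C)-\mathsf h(\mathcal C_0)=H(b(X)\mid Y)=H(b(Z)\mid\Pi,\mathbf HZ).\tag{1}$$

An instance of $\mathrm{GapSVP}_\gamma$ is a nonsingular matrix $\mathbf B\in\mathbb Z^{m\times m}$ and a rational $d>0$, of total bit length $s$. It is a YES instance if $\mathbf B\mathbb Z^m$ has a nonzero vector of Euclidean length at most $d$. It is a NO instance if all nonzero vectors are longer than $\gamma d$. Intractability for polynomial $\gamma$ is a standard assumption of lattice cryptography [18].

We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$ for the distance to the nearest integer. The channel is always fixed, and algorithms may depend on it.

## II. Revisiting the Computable Bounds

The bound of [3] can be written as
$$P_e(\mathcal C)\le\sum_{\boldsymbol\ell}P(\boldsymbol\ell)\min\Big\{1,\sum_{w\ge1}S_wP(\mathcal E_w\mid\boldsymbol\ell)\Big\},$$
where $\boldsymbol\ell$ is the output type and $\mathcal E_w$ is the pairwise error event for a word of weight $w$.

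Another approach uses the code itself. Hassani, Kudekar, Mondelli and Urbanke [4] place $P_e(\mathcal C)$ between its values on two erasure channels, with erasure probabilities $2E\Pi$ and $2E\sqrt{\Pi(1-\Pi)}$. Both values can be estimated by simulation.

The following problem allows both kinds of information and asks very little.

**Definition.** Fix $0<\alpha<1$. An instance of $\mathrm{EVAL}(W,\alpha)$ is a parity-check matrix of a length-$n$ code, together with nonnegative rationals $\bar S_w$ satisfying
$$|S_w-\bar S_w|\le n\sqrt{\bar S_w},\qquad 1\le w\le n.\tag{2}$$
The task is to distinguish $P_e\le2^{-n^{1-\alpha}}$ from $P_e\ge1-2^{-n^{1-\alpha}}$.

We will use three standard facts about random parity checks. Let $(U_i,Y_i)$, $i\le t$, be i.i.d., with $U_i$ uniform on $\mathbb F_2^k$, and put $\imath=-\log_2P(U\mid Y)$. Let $\Phi$ be a uniformly random linear map into $\mathbb F_2^r$, and let $\Delta>0$.

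* **(H1)** On average over $\Phi$, one can recover $U$ from $(Y,\Phi U)$ with error probability at most $P(\imath>r-\Delta)+2^{-\Delta}$.
* **(H2)** For every $\Phi$, the probability of recovery is at most $P(\imath<r+\Delta)+2^{-\Delta}$.
* **(H3)** On average over $\Phi$, the total variation distance between $(Y,\Phi U)$ and $Y$ paired with independent uniform bits is at most $P(\imath<r+\Delta)+2^{-\Delta/2}$.

The first two follow by counting candidate words. The third is the leftover hash lemma [19]. Each term of $\imath$ exceeds $k+u$ with probability at most $2^{-u}$. Bernstein's inequality therefore gives, for fixed $\delta>0$,
$$P\big(|\imath-tH(U_1\mid Y_1)|>\delta t\big)\le2e^{-\Omega(t/k^2)}.\tag{3}$$

## III. Hardness of Estimating the Error Probability

Let $C_0,C_1$ be sufficiently large absolute constants, and put $\gamma=m\lceil\log_2s\rceil^{C_1}$. For $K\ge2$ define
$$a_K=E\big[\Pi\,\mathbf 1\{\Pi\le K^{-C_0}\}\big].$$
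This is the probability of an error at a highly reliable output. We consider channels for which
$$0<E\Pi\le Ka_K\quad\text{for some }K\ge2.\tag{4}$$

**Theorem 1 (Block error probability).** *Let $W$ satisfy (4), and let $0<\alpha<1$. If $\mathrm{EVAL}(W,\alpha)$ can be solved in randomized polynomial time, then so can $\mathrm{GapSVP}_\gamma$.*

It follows from two further results.

**Theorem 2 (One information bit).** *Fix $W$ and $K\ge2$ with $a_K>0$. From any sufficiently long instance of $\mathrm{GapSVP}_\gamma$, one can compute in polynomial time $m$ pairs $(\mathbf H,b)$, each a parity-check matrix and a linear functional, with the following properties.*

1. *For a YES instance, some pair allows $b(X)$ to be decoded with error probability at most $0.01$ on every BMS channel of raw error probability at most $Ka_K$.*
2. *For a NO instance, every pair has $H(b(X)\mid Y)\ge0.99$ on $W$, and every decoder of $b(X)$ errs with probability at least $0.49$.*

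**Theorem 3 (Removing the spectrum).** *Let $W$ be any BMS channel of capacity strictly between $0$ and $1$. If $\mathrm{EVAL}(W,\alpha)$ can be solved in randomized polynomial time, then $\mathsf h(\mathcal C)$ can be estimated within any fixed additive error in randomized polynomial time, from a parity-check matrix alone.*

*Proof of Theorem 1.* Condition (4) implies that the capacity lies strictly between $0$ and $1$, and that part 1 of Theorem 2 applies to $W$ itself. By Fano's inequality, the quantity (1) is below $0.09$ for some pair of a YES instance. It is at least $0.99$ for all pairs of a NO instance. Theorem 3 separates these cases. ∎

Subsections A–C prove Theorem 2, and Subsection D proves Theorem 3.

### A. Linear Systems on the Circle

A *system* $G$ has variables $x$, one of which is marked and called $o$, and constraints $v$. Each constraint is a nonzero integer form $g_v(\theta)=\sum_xg_{vx}\theta_x$, where $\theta_x\in\mathbb T$. Every variable occurs in some constraint. The *degree* is the largest $\ell_1$ norm of a row or column of $(g_{vx})$. Variables and constraints are both called *items*.

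Faults may remove constraints or force variables to zero. We measure their effects as follows.

* For a set $F$ of variables, $G$ is *$(F,\tau)$-solvable* if some $\theta$ has $\|\theta_o-\frac12\|\le\tau$, and $\|g_v(\theta)\|\le\tau$ for every $v$ containing no variable of $F$.
* For a set $E$ of constraints, $\mathrm{cost}(G,E)$ is the minimum of $\sum_v\|g_v(\theta)\|$ over those $\theta$ with $\theta_o=\frac12$ that vanish on all variables of constraints in $E$. It is infinite if there is no such $\theta$.

We use four operations that produce a new system $G'$.

**Copy.** Take four replicas $\theta^1,\dots,\theta^4$. The constraints are all $g_v(\theta^i)$ and all $\theta_x^i-\theta_x^j$, $i<j$. Mark the first replica of $o$.

**Share.** Take thirteen shares $\theta^1,\dots,\theta^{13}$. For each $v$ and $i<j$, add a variable $f_v^{ij}$, and write $f_v^{ji}=-f_v^{ij}$. Replace $v$ by the thirteen constraints
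$$v^i:\quad g_v(\theta^i)+\sum_{j\ne i}f_v^{ij}.$$
Add a new marked variable $o'$ and the output constraint $\theta_{o'}-\sum_i\theta_o^i$, both regarded as derived from $o$.

**Double, to height $J$.** Take layers $\theta^0,\dots,\theta^J$. The constraints are all $g_v(\theta^j)$, all $\theta_x^{j+1}-2\theta_x^j$, and $\theta_o^j$ for $j\ge1$. Mark $o$ in layer $0$.

**Split.** Write each form as a signed sum $\pm x_1\pm\dots\pm x_l$, with repetitions. Give each occurrence its own copy of the variable, and join the copies of each variable in a path of equality constraints. Replace the form by the constraints $u_i-u_{i-1}\mp x_i$, using new variables $u_1,\dots,u_{l-1}$ and constants $u_0=u_l=0$. Mark the first copy of $o$. The result has degree at most $3$.

Each new item has one *owner* in $G$. A variable derived from $x$ is owned by $x$, and one derived from $v$ is owned by a fixed variable of $v$. A constraint derived from $v$ is owned by $v$, and one derived from $x$ is owned by a fixed constraint containing $x$.

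For a set $F$ of new items, let $F^{[i]}$ consist of the old items owning at least $i$ members of $F$. Call $F$ *quiet* if $F^{[1]}$ contains neither $o$ nor a constraint containing $o$.

**Lemma 1.** *Let $G$ have degree at most $D$, and let $F,E$ be quiet. If $G'$ is $(F,\tau)$-solvable, then $G$ is $(F^{[i]},\tau')$-solvable. Also, $\mathrm{cost}(G',E)\le c\cdot\mathrm{cost}(G,E^{[j]})$. The parameters are:*

| Operation | Hypothesis | $i$ | $\tau'$ | $j$ | $c$ |
|---|---|---|---|---|---|
| Copy | $D\le3$ | 2 | $4\tau$ | 1 | 4 |
| Share | $D\le6$ | 1 | $13\tau$ | 3 | 1 |
| Double | $(D+1)\tau\le1/4$ | 1 | $(D+1)2^{-J}\tau$ | 1 | $2^{J+1}$ |
| Split | none | 1 | $D^2\tau$ | 1 | 1 |

*Proof. Copy.* For $x\notin F^{[2]}$, let $\theta_x$ be the value of its first replica outside $F$. Its other replicas outside $F$ are within $\tau$ of this value. A constraint avoiding $F^{[2]}$ has at most three variables, each with at most one replica in $F$. One of its four replicas therefore avoids $F$, giving $\|g_v(\theta)\|\le4\tau$. For the cost, set all replicas equal.

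*Share.* Put $\theta=\sum_i\theta^i$. Summing the constraints $v^i$ cancels the variables $f_v^{ij}$ and gives tolerance $13\tau$. The output constraint gives $\|\theta_o-\frac12\|\le2\tau$.

For the cost, take $\theta$ admissible for $E^{[3]}$. If $\theta_x\ne0$, each of the at most six constraints containing $x$ has at most two versions in $E$. Hence some index $i$ has $v^i\notin E$ for all $v$ containing $x$. Put $\theta_x^i=\theta_x$, and set all remaining shares to zero.

For $v\notin E^{[3]}$, choose $k$ with $v^k\notin E$, and set $f_v^{ik}=-g_v(\theta^i)$ for $i\neq k$. Set all other such variables to zero, and put $\theta_{o'}=\frac12$. Then $v^k$ has value $g_v(\theta)$, and every other constraint has value zero. All variables of constraints in $E$ vanish; quietness ensures that the output constraint is not in $E$.

*Double.* For $x\notin F^{[1]}$, write $\theta_x^{j+1}=2\theta_x^j+e_j$ with real $|e_j|\le\tau$. Then $\theta_x=\theta_x^0+\sum_{j<J}2^{-j-1}e_j$ satisfies
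$$\|2^j\theta_x-\theta_x^j\|\le\tau,\qquad0\le j\le J.\tag{5}$$
Since $\|2y\|=2\|y\|$ whenever $\|y\|\le1/4$,
$$\max_{0\le j\le J}\|2^jy\|\le u\le\tfrac14\quad\Longrightarrow\quad\|y\|\le2^{-J}u.\tag{6}$$
Apply (6), with $u=(D+1)\tau$, to $\theta_o-\frac12$ and to $g_v(\theta)$ for each $v$ avoiding $F^{[1]}$. For the cost, take $\theta^j=2^j\theta$.

*Split.* For $x\notin F^{[1]}$, let $\theta_x$ be the value of its first copy. The other copies are within $(D-1)\tau$. Summing the constraints derived from $v$ gives tolerance $D\tau+D(D-1)\tau$. For the cost, use equal copies and exact partial sums. ∎

### B. From Lattices to Fault-Tolerant Systems

Fix $\kappa=2^{-14}$.

**Lemma 2.** *From an instance of $\mathrm{GapSVP}_\gamma$ with $\gamma\le2^s$, one can compute $m$ systems of degree at most $3$ in time $s^{O(1)}$. For a NO instance, none is $(\emptyset,\kappa)$-solvable. For a YES instance, one has $\mathrm{cost}(G,\emptyset)\le2m/\gamma$.*

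*Proof.* Put $Q=|\det\mathbf B|\lceil\gamma d\rceil$, so that $Q\mathbf B^{-1}$ is integral. Let $k\ge0$ be least with $\sqrt m\,Q2^{-k}\le\gamma d$. Then $\sqrt m\,Q2^{-k}\ge\gamma d/2$.

Compute $y=Q\mathbf B^{-1}\theta$ from inputs $\theta_1,\dots,\theta_m$ by $s^{O(1)}$ additions and subtractions. Introduce a variable and a constraint for each gate, and add the constraints $2y_1,\dots,2y_m$. In the $i$th system, mark $y_i$.

Apply Split, and then Double to a height $J\ge k$. Add the test constraints $\theta_l^j$ for $l\le m$ and $0\le j\le k$, using the first copy of each input. The degree is now at most $8$. Apply Split again.

Suppose the result is $(\emptyset,\kappa)$-solvable. Undoing the last Split gives tolerance $2^{-8}$. By (5), (6) and the tests, the recovered inputs have real representatives with $|\theta_l|\le2^{-k-7}$.

By Lemma 1, the original constraints hold within $s^{O(1)}2^{-J}$. Propagating these errors through the gates multiplies them by at most $2^{s^{O(1)}}$. For a sufficiently large polynomial $J$, it follows that
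$$2Q\mathbf B^{-1}\theta=\xi+e,\qquad\xi\in\mathbb Z^m,\quad\xi_i\text{ odd},\quad|\mathbf Be|_2\le Q2^{-k-1}.$$
Thus $\mathbf B\xi=2Q\theta-\mathbf Be$ is nonzero and has length at most $\sqrt m\,Q2^{-k}\le\gamma d$. The instance is not a NO instance.

For a YES instance, a shortest nonzero vector $\mathbf B\xi$ has some odd coefficient $\xi_i$, as in [20]. Take $\theta=\mathbf B\xi/(2Q)$ in the $i$th system. Only the tests contribute to the cost, and their total is at most $2^{k+1}\sqrt m\,d/(2Q)\le2m/\gamma$. ∎

Call a random set $F$ *$\rho$-rare* if $P(U\subseteq F)\le\rho^{|U|}$ for every fixed set $U$.

**Lemma 3.** *There is an absolute $\rho>0$ with the following property. From a sufficiently long instance of $\mathrm{GapSVP}_\gamma$, one can compute in polynomial time $m$ systems of degree at most $3$. Each has a family of sets of items, called tame, such that:*

1. *A $\rho$-rare set is tame with probability at least $0.99$. No tame set contains $o$ or a constraint containing $o$.*
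2. *For a NO instance, no system is $(F,\kappa)$-solvable with $F$ tame.*
3. *For a YES instance, one system has $\mathrm{cost}(G,E\cup E')\le1/\log_2s$ for all tame $E,E'$.*

*Proof.* One *round* applies Copy, Share, Double to height $18$, and Split, in that order. Starting from degree $3$, the successive degrees are at most $6,15,15,3$.

Compose the ownership maps. In each operation, the new marked variable is owned by $o$, and each constraint containing it is owned by a constraint containing $o$. Quietness for the round therefore implies quietness at every stage. Moreover,
$$16\cdot225\,\kappa\le\tfrac14,\qquad4\cdot13\cdot16\cdot225\le2^{18}.$$

Lemma 1 now gives an absolute constant $A$ such that, for quiet sets,
$$G'\text{ is }(F,\kappa)\text{-solvable}\ \Longrightarrow\ G\text{ is }(F^{[2]},\kappa)\text{-solvable},$$
$$\mathrm{cost}(G',E\cup E')\le A\,\mathrm{cost}\big(G,E^{[2]}\cup(E')^{[2]}\big).$$
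For the second statement, an item owning three members of $E\cup E'$ owns two members of one of these sets. Enlarge $A$ so that every item owns at most $A$ items.

Apply $t$ rounds to each system of Lemma 2, where $2^t=\Theta(\log s)$ exceeds the binary logarithm of its number of items. For a set $F$ in the final system, put $F_0=F$ and $F_{i+1}=F_i^{[2]}$. Call $F$ tame if $F_0,\dots,F_{t-1}$ are quiet and $F_t$ is empty. This gives part 2 and the second claim of part 1.

Different items own disjoint sets. Hence, if $F_i$ is $\rho_i$-rare, then $F_{i+1}$ is $A^2\rho_i^2$-rare. Taking $\rho=10^{-3}A^{-2}$ gives $A^2\rho_i=10^{-3\cdot2^i}$. The probability of not being tame is at most
$$\sum_{i<t}4A\rho_i+2^{2^t}\rho_t<0.01.$$

Finally, both size and cost grow by at most $A^t=(\log s)^{O(1)}$, with an absolute exponent. Choosing $C_1$ large enough proves part 3. ∎

### C. From Systems to Parity Checks

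We now prove Theorem 2. Take a system from Lemma 3, and append a constraint $v_0$ with form $\theta_o$. Cost and solvability still refer to the system without $v_0$.

Put $\sigma=\rho^{161}/27$. The incidence graph has degree at most $4$, so a ball of radius $4$ contains at most $161$ items. Any set $U$ thus contains at least $|U|/161$ items at mutual distance at least $5$. This gives the following observation.

**(R)** Suppose the items carry independent random data. If each item joins a set with probability at most $27\sigma$, depending only on the data within distance $2$, then the set is $\rho$-rare.

**Parameters.** Define, in order,
$$\lambda_0=\ln\frac1\sigma,\qquad k_0=\Big\lceil\frac{\lambda_0}{\sigma}\Big\rceil,\qquad R=\Big\lceil\frac{2K\lambda_0}{\kappa\sigma}\Big\rceil,\qquad R_1=\frac{R(2K\lambda_0+1)}{\sigma}.$$
Let $M$ be the least multiple of $2^{14}$ exceeding $8R_1$, and put
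$$\beta=\frac{\sigma}{4KM},\qquad\lambda_1=\Big\lceil\frac{24k_0(M^2+1)}{\sigma}\Big\rceil^2,$$
$$\bar n=4(2K\lambda_0+1)+2K(M^2+1)(\lambda_1+1),\qquad T=\lceil12\bar n^2/\sigma\rceil.$$
The numbers $M$, $T$ and $1/\beta$ are at most $K^{O(1)}$. We may therefore choose the absolute constant $C_0$ so that $\eta=K^{-C_0}$ satisfies
$$4\eta T^6(M^2+1)\le\sigma\beta.\tag{7}$$

Identify $\mathbb Z_M$ with the integers in $(-M/2,M/2]$. The Fejér distribution on this group is
$$\nu(j)=\frac1{\kappa M^2}\Big|\sum_{l=0}^{\kappa M-1}e^{2\pi ijl/M}\Big|^2.$$
For $\theta\in M^{-1}\mathbb Z/\mathbb Z$, its Fourier transform is $\hat\nu(\theta)=(1-\|\theta\|/\kappa)_+$. Also, $\nu(j)\le1/(4\kappa j^2)$ for $j\ne0$, so $\nu\{|j|>R\}\le1/(2\kappa R)$.

**The code.** There is one parity check for each triple (variable, value, tag), with value in $\mathbb Z_M$ and tag in $\{1,\dots,T\}$. Coordinates are grouped into *kinds*. A kind is a list of at most three (variable, value) pairs, and has a *rate*.

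* A constraint $v$ has one kind for each $j\in\mathbb Z_M$. It lists $(x,g_{vx}j)$ for the variables $x$ of $v$, and has rate $\lambda_0\nu(j)$.
* A variable $x$ has the kinds $\big((x,i),(x,j),(x,-i-j)\big)$ for $i,j\in\mathbb Z_M$, and the kind $\big((x,0)\big)$. These *masks* each have rate $\lambda_1$.

A *class* is a kind together with three tags, one per listed pair, with unused tags ignored. Call the resulting triples its *marks*. For a kind of rate $\lambda$, give each class
$$\Big\lceil\frac{2\lambda+\beta}{a_KT^3}\Big\rceil$$
coordinates. Their common column in $\mathbf H$ is the modulo-2 sum of the unit vectors of their marks. Let $b$ be the parity of all coordinates in the kinds of $v_0$ with odd $j$.

**Decoding for a YES instance.** Use the system in part 3 of Lemma 3, and suppose the raw error probability is at most $Ka_K$. Since $a_KT^3\le\eta T^3\le\beta$, a kind of rate $\lambda$ has at most $2K(\lambda+\beta)$ errors in expectation.

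Let $N_v$ be the integer sum of the indices $j$ over all errors at $v$. Then $b(Z)=N_{v_0}\bmod2$. The expected number of errors at $v$ is at most $2K\lambda_0+1$, and the expected number with $|j|>R$ is at most $\sigma$. By Markov's inequality,
$$P(|N_v|>R_1)\le2\sigma.$$

At most $\bar n$ errors touch a variable $x$ in expectation, and their tags are evenly distributed. The probability that two of their marks at $x$ have the same tag is therefore at most $(9\bar n^2+3\bar n)/T\le\sigma$. Call $x$ *spoiled* if this happens, or if $|N_v|>R_1$ for some $v$ containing $x$.

The decoder computes $y_x\in\mathbb Z_M$, the sum of the values of the violated checks at $x$. The values of a mask sum to zero. As $M>8R_1$, every unspoiled $x$ satisfies the integer equation
$$y_x=\sum_vg_{vx}N_v.\tag{8}$$
The set $E$ of original constraints containing a spoiled variable is $\rho$-rare by (R). It is thus tame with probability at least $0.99$.

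Define an *explanation* to be a tame set $E'$ of constraints, with integers $|N'_v|\le R_1$ satisfying (8) at every variable that occurs in no constraint of $E'$. If $E$ is tame, the true noise gives an explanation after resetting every excessive $N_v$ to zero. This leaves $N_{v_0}$ unchanged, since $o$ is unspoiled.

Take two explanations $(E',N')$ and $(E'',N'')$, and let $\theta$ attain $\mathrm{cost}(G,E'\cup E'')$. Multiplying their equations by $\theta_x$, summing and subtracting gives
$$\tfrac12(N'_{v_0}-N''_{v_0})+\sum_{v\ne v_0}(N'_v-N''_v)g_v(\theta)=0\quad\text{in }\mathbb T.$$
The last sum has norm at most $2R_1/\log_2s$, which is below $1/2$ for large $s$. All explanations therefore agree on the parity of $N_{v_0}$. Searching for one determines $b(Z)$, and hence $b(X)$. This proves part 1.

**Hiding for a NO instance.** We give the receiver additional information in three steps.

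*Step 1: reduction to Poisson noise.* Call an item *thin* if one of its classes, from a kind of rate $\lambda$, has $\sum_i\Pi_i<\lambda/T^3$. Within a class, $\sum_i\Pi_i\mathbf 1\{\Pi_i\le\eta\}$ has mean $\mu\ge(2\lambda+\beta)/T^3$ and variance at most $\eta\mu$. Chebyshev's inequality and (7) show that an item is thin with probability at most $\sigma$.

Condition on $\Pi$, and reveal all noise at thin items. Both $\mathbf HZ$ and $b(Z)$ depend only on the parity of the noise in each class. At an item that is not thin, this parity has bias
$$\prod_i(1-2\Pi_i)\le e^{-2\lambda/T^3}.$$
It can therefore be written as the parity of a Poisson variable of mean $\lambda/T^3$, plus an independent bit. Reveal these extra bits, and subtract all revealed contributions.

What remains at each non-thin item is an independent $\mathrm{Poisson}(\lambda)$ number of errors of each kind, with independent uniform tags.

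*Step 2: the constraints.* Reveal the number $k_v$ of remaining errors at each constraint. Call $v$ *bad* if it is thin, if $k_v=0$, or if $k_v>k_0$. This has probability at most $3\sigma$. Reveal and subtract all noise at bad constraints.

At every other constraint, the indices $j$ are $k_v$ independent samples from $\nu$. Let $N_v$ now be their sum modulo $M$, and put $y_x=\sum_vg_{vx}N_v\bmod M$, summing over these constraints.

*Step 3: the masks.* The checks at $x$ are generated from the histogram of mark values at $x$ by assigning independent tags. We show that this histogram usually reveals only $y_x$.

Let $e_j$ be the histogram of one mark of value $j$. The masks have histograms $e_0$ and $q_{i,j}=e_i+e_j+e_{-i-j}$, and
$$e_i+e_j-e_{i+j}=q_{i,j}-q_{i+j,0}+e_0.$$
The constraints contribute at most $4k_0$ marks at $x$. Merging them by this identity writes the whole histogram, for non-thin $x$, as
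$$e_{y_x}+\sum_q(P_q+d_q)\,q.$$
Here $q$ ranges over the masks, the $P_q$ are independent $\mathrm{Poisson}(\lambda_1)$ variables, and the integers $|d_q|\le12k_0$ depend on the constraint marks.

The Poisson mass function $\pi$ is unimodal and is at most $\lambda_1^{-1/2}$. Hence
$$\sum_k\min_{|d|\le12k_0}\pi(k-d)\ge1-\frac{24k_0}{\sqrt{\lambda_1}}.$$
All possible laws of $(P_q+d_q)_q$ thus have a common part of mass $1-\sigma$. We may generate the histogram by first tossing an independent coin that fails with probability $\sigma$. On success, the law of the histogram depends only on $y_x$.

Reveal the coins. Call $x$ *bad* if it is thin or its coin fails. Reveal the error indices at all constraints containing a bad variable, and reveal every $y_x$. The syndrome can now be simulated from the revealed data, so it carries no further information about the $N_v$.

Let $F$ consist of the variables that are bad or occur in a bad constraint. By (R), it is tame with probability at least $0.99$. Suppose it is, and condition on all revealed data other than $y$.

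Let $V$ be the set of constraints whose indices remain hidden. It includes $v_0$ and every constraint avoiding $F$. The variables $N_v$, $v\in V$, remain independent. For every $\theta$ with entries in $M^{-1}\mathbb Z/\mathbb Z$,
$$\Big|E\Big[(-1)^{N_{v_0}}e^{2\pi i\sum_x\theta_xy_x}\Big]\Big|=\hat\nu(\theta_o+\tfrac12)^{k_{v_0}}\prod_{v\in V\setminus\{v_0\}}\hat\nu\big(g_v(\theta)\big)^{k_v}.$$
A nonzero right side would make $G$ $(F,\kappa)$-solvable, contrary to Lemma 3. By Fourier inversion, $N_{v_0}\bmod2$ is uniform and independent of $y$.

Thus, with probability at least $0.99$, even the assisted receiver has a uniform posterior for $b(Z)$. This proves part 2 of Theorem 2. ∎

### D. Making the Spectrum Explicit

A *bit code* is a linear code with a nonzero linear functional. It transmits a bit $u$ by sending a uniform codeword on which the functional equals $u$. This defines a BMS channel for $u$.

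Let $D_0(z),D_1(z)$ be the weight enumerators of its two cosets. If each coordinate of an outer code is sent through an inner bit code, the resulting spectrum depends on the inner code only through $D_0,D_1$.

**Lemma 4.** *Let $W$ have capacity strictly between $0$ and $1$. Given $0<\zeta<1/2$, a randomized algorithm running in time polynomial in $1/\zeta$ produces two bit codes with identical coset enumerators, and computes these enumerators. With probability at least $0.99$, the first has $H(u\mid Y)\le\zeta$ and the second has $H(u\mid Y)\ge1-\zeta$.*

*Proof.* We first show that bit codes over $W$ can approximate $\mathrm{BEC}(1/2)$, in the sense of weak convergence of the law of $\Pi$.

Send $t$ uniform bits $U$ over $W$. Put $r=\lfloor tH(U_1\mid Y_1)\rfloor$ and $\Delta=t^{1/4}$. Choose a random map $\Phi$ with $r$ rows and an independent random functional $b$. Call a word *heavy* if its posterior probability given $Y$ is at least $2^{\Delta-r}$, and *light* if it is at most $2^{-\Delta-r}$.

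The terms of $\imath$ have positive variance. By the central limit theorem, $U$ is heavy with probability tending to $1/2$, and likewise light. The intermediate words have expected total mass $o(1)$. The limits in the next two cases hold in probability.

* Suppose $U$ is heavy. The other words with hash $\Phi U$ have expected mass at most $2^{-r}$. Hence the posterior given $(Y,\Phi U)$ concentrates on $U$.
* Suppose $U$ is light. A heavy word shares its hash with probability at most $2^{-\Delta}$, and intermediate words contribute $o(2^{-r})$. Let $\mu$ be the total mass of the light words. They contribute $(\mu+o(1))2^{-r-1}$ to each value of $b$, since pairwise independence bounds the variance by $2^{-2r-\Delta}$. As $P(U\text{ light},\mu\le y)\le y$, the posterior of $b(U)$ tends to the uniform law.

Being heavy or light does not depend on $(\Phi,b)$. Markov's inequality therefore gives fixed choices with the same limits. By coset symmetry, the bit codes $(\ker\Phi,b)$ approximate $\mathrm{BEC}(1/2)$.

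Next, take the classical pair of codes with enumerator $(1+z^2)^3$:
$$\mathcal B=\{(x_1,x_1,x_2,x_2,x_3,x_3)\},\qquad\mathcal B'=\{(x_1,x_2,x_3,y,y,y):y=x_1+x_2+x_3\}.$$
Both contain $\mathcal B_0=\langle110000,001111\rangle$ with index two, so they define bit codes with identical coset enumerators. On $\mathrm{BEC}(\delta)$,
$$\mathsf h(\mathcal B)=3\delta^2,\qquad\mathsf h(\mathcal B')=3\delta-\big(1-(1-\delta)^3\big)(1-\delta^3)=3\delta^2-\delta^3(1-\delta)^3.$$
By (1), their bit equivocations differ by $1/64$ at $\delta=1/2$.

Equivocation is continuous in the law of $\Pi$. Concatenating with a sufficiently good fixed approximation to $\mathrm{BEC}(1/2)$ therefore gives two fixed bit codes over $W$. They have identical coset enumerators and bit equivocations $h'<h$.

Finally, place the same random outer bit code $(\ker\Phi,b)$ on both. Give it length $t$ and $\lfloor t\bar h\rfloor$ checks, where $\bar h$ is a fixed rational in $(h',h)$. By (H1) and (3), the first resulting bit has expected equivocation $2^{-\Omega(t)}$. By (H3) applied to $(\Phi,b)$, the second has expected equivocation $1-2^{-\Omega(t)}$. Take $t=O(\log(1/\zeta))$ and apply Markov's inequality. The enumerators can be computed by listing all words. ∎

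*Proof of Theorem 3.* Remove redundant rows and add zero rows so that $\mathbf H$ is $n\times n$, with $n\geq2$. Apply Lemma 4 with $\zeta=1/(100n^2)$. Call its two bit codes *open* and *closed*, respectively.

Define a linear code $\mathcal C^*$ as follows. Choose a uniform $c\in\mathbb F_2^n$ and an independent uniform $n\times n$ binary array $e$ whose rows have even parity. Send $c$ uncoded. For each $i,j$, send
$$e_{ij}+\mathbf H_{ij}c_j\ \text{ through the open code},\qquad e_{ij}+(1+\mathbf H_{ij})c_j\ \text{ through the closed code}.$$

*The spectrum.* Whatever $\mathbf H_{ij}$ is, these two bits are $e_{ij}$ and $e_{ij}+c_j$ in some order. Summing over the even rows gives the weight enumerator
$$S^*(z)=2^{-n}\sum_{w=0}^n\binom nwz^w\Big[(D_0^2+D_1^2)^{n-w}(2D_0D_1)^w+\mathbf 1\{w=0\}(D_0^2-D_1^2)^n\Big]^n.\tag{9}$$
It is computable in polynomial time and does not depend on $\mathbf H$.

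*The equivocation.* Let $O$ be the array of open bits, and $Y_c$ the output for the uncoded part. Given $c$, the array $O$ is uniform among those with row parities $\mathbf Hc$. Also, $(c,O)$ determines $e$. Hence
$$H(c,e\mid O,Y_c)=H(c\mid\mathbf Hc,Y_c)=\mathsf h(\mathcal C).$$

The open outputs leave at most $n^2\zeta$ bits of uncertainty about $O$. The closed outputs supply at most $n^2\zeta$ bits of information. Given $(c,e)$, the remaining equivocation is that of the cosets of the bit codes, a number $h_0$ independent of $\mathbf H$. Therefore
$$|\mathsf h(\mathcal C^*)-h_0-\mathsf h(\mathcal C)|\le0.01.\tag{10}$$

*The queries.* Let $\ell$ be the length of $\mathcal C^*$, and put $t=10\ell^L$ for a large constant $L=L(\alpha)$. For $j=0,\dots,10\ell+1$, impose $r=jt/10$ uniformly random parity checks on the direct sum of $t$ copies of $\mathcal C^*$. The resulting code has length $N=t\ell$. Its average spectrum is
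$$\bar S_w=2^{-r}[z^w]S^*(z)^t,\qquad w\ge1.$$
Distinct nonzero words survive pairwise independently, so $\mathrm{Var}(S_w)\le\bar S_w$. By Chebyshev's inequality, (2) holds at length $N$ with probability at least $1-1/N$.

Apply (H1), (H2) and (3) with $\Delta=t/20$, choosing $L$ so that $t/\ell^2\ge N^{1-\alpha/2}$. For large $N$, there are two conclusions.

* If $j/10\le\mathsf h(\mathcal C^*)-0.1$, then $P_e\ge1-2^{-N^{1-\alpha}}$.
* If $j/10\ge\mathsf h(\mathcal C^*)+0.1$, then $P_e\le2^{-N^{1-\alpha}}$, except with probability at most $1/N$ over the checks.

Run the algorithm for EVAL on these codes, with its error reduced by repetition and its running time capped. With high probability, the least $j$ declared reliable satisfies
$$-0.1<j/10-\mathsf h(\mathcal C^*)<0.2,$$
regardless of the answers outside the promise.

Repeat with $\mathbf H$ replaced by the identity matrix, using the same bit codes, and subtract. By (10), this estimates $\mathsf h(\mathcal C)$ within $0.32$. Applying the procedure to a direct sum of sufficiently many copies of $\mathcal C$ gives any fixed accuracy. Taking medians of independent runs makes the failure probability exponentially small. ∎

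*Remark 1.* The numbers $\bar S_w$ are the exact average spectrum of an explicit ensemble, which is one of the inputs allowed in [3]. Moreover, (9) and (10) show that estimating the equivocation remains as hard when the exact spectrum of the individual code is supplied.

*Remark 2.* The equivocation separates the two cases of EVAL, by Fano's inequality and $\mathsf h\ge-\log_2(1-P_e)$. On every channel covered by Theorem 3, EVAL is therefore tractable with the numbers $\bar S_w$ if and only if it is tractable without them.

## IV. Channel Classes with an Explicit Hardness Condition

### A. The BSC

For $\mathrm{BSC}(\varepsilon)$ we have $\Pi=\varepsilon$. Taking $K=\varepsilon^{-1/C_0}$ gives $a_K=\varepsilon$, and Theorems 1 and 2 yield the following.

**Corollary 1.** *Fix $0<\varepsilon\le2^{-C_0}$. Then Theorem 1 applies to $\mathrm{BSC}(\varepsilon)$. Moreover, $\mathrm{GapSVP}_\gamma$ reduces to distinguishing the following two cases for a given linear functional of a given code:*

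* *its optimal error probability is at most $0.01$ on $\mathrm{BSC}(\varepsilon^{1-1/C_0})$;*
* *its optimal error probability is at least $0.49$ on $\mathrm{BSC}(\varepsilon)$.*

Thus the noise threshold of a specified information bit is lattice-hard to approximate within any constant factor.

### B. The BEC

Here $\Pi\in\{0,1/2\}$, so (4) fails. For a rational erasure probability, one can sample erasure patterns and compute their conditional error probabilities by Gaussian elimination. This solves EVAL in randomized polynomial time. Some restriction on the channel is therefore necessary in Theorem 1.

### C. Hybrid BSC-BEC and Quinary Channels

The quinary channel of [3] has certain, weak and erased outputs. Let $\varepsilon$ be the probability of a wrong weak output, $\phi$ that of a correct weak output, and $\delta$ that of an erasure. The hybrid BSC-BEC is the case $\phi=1-\varepsilon-\delta$.

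**Corollary 2.** *Theorem 1 applies whenever*
$$0<\varepsilon\le4^{-C_0},\qquad\delta\le\varepsilon^{1-1/(2C_0)},\qquad\phi\ge\sqrt\varepsilon.$$

*Proof.* Take $K=\varepsilon^{-1/(2C_0)}\ge2$. A weak output has $\Pi=\varepsilon/(\varepsilon+\phi)\le K^{-C_0}$. Hence $a_K=\varepsilon$, and $E\Pi=\varepsilon+\delta/2\le K\varepsilon$. ∎

### D. Quantized Gaussian Channels

**Corollary 3.** *Fix a symmetric quantizer of the log-likelihood ratio, with a finite nonempty set of thresholds. Theorem 1 applies to the quantized binary-input Gaussian channel at every sufficiently high SNR.*

*Proof.* Let $\tau\ge0$ be the largest threshold. Given input $0$, the log-likelihood ratio is $L\sim\mathcal N(\mu,2\mu)$. As $\mu\to\infty$, the value of $\Pi$ in the outer cells tends to zero, and $P(L\le\tau)/P(L\le-\tau)\to e^\tau$. With $K=2e^\tau$, we eventually have
$$E\Pi\le P(L\le\tau)\le KP(L\le-\tau)\le Ka_K.\qquad∎$$

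## V. Consequences for Computable Bounds

**Corollary 4.** *Suppose $W$ satisfies (4) and $\mathrm{GapSVP}_\gamma$ has no randomized polynomial-time algorithm. Consider any valid upper bound on $P_e$ computable in polynomial time from a parity-check matrix and numbers satisfying (2). For every $0<\alpha<1$, there are arbitrarily long inputs on which the bound is at least $0.99$, although $P_e\le2^{-n^{1-\alpha}}$.*

*Proof.* Otherwise, comparing the bound with $0.99$ would solve EVAL on all sufficiently long inputs. ∎

One should not expect NP-hardness in place of lattice hardness. For a finite-output channel with rational probabilities, EVAL has the following protocol, modeled on [8]. The verifier sends the channel output of a random codeword, and the prover must return that codeword. The best acceptance probability is $1-P_e$. For a reliable code, the verifier can simulate the exchange using its own codeword.

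This is an honest-verifier statistical zero-knowledge proof, so EVAL lies in $\mathrm{AM}\cap\mathrm{coAM}$ [21], [22]. It is therefore not NP-hard under polynomial-time many-one reductions unless the polynomial hierarchy collapses [23].

## VI. Discussion

Under a worst-case lattice assumption, no polynomial-time refinement of the Poltyrev bound can be accurate for all linear codes on a channel satisfying (4). This holds even if the refinement sees the code and its spectrum to the accuracy (2).

The result has three limitations. The constant $C_0$ is very large, so the noise levels covered are far below practical ones. The block-error theorem concerns an exactly specified channel, and does not exclude locating the block-error threshold within a fixed tolerance. It also supplies the individual code's spectrum only to square-root accuracy.

The main open question is whether erasure channels are the only BMS channels on which EVAL is tractable. Our proof does not cover a BSC with moderate noise or the unquantized Gaussian channel. By Theorem 3, any future hardness result for those channels will hold with a near-exact spectrum supplied as well.
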